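\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Fr}{\textsc{Frugal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The Limits of Projecting and Jumping in Convex Optimization\\ with Nested Evolving Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Convex Optimization with Nested Evolving Feasible Sets (CONES)}, the \Fr{} algorithm either projects its previous action onto the new feasible set or jumps to the new minimizer. For strongly convex losses it has non-positive regret, and its worst-case movement cost was known to lie between $\Omega(\sqrt{\log T})$, the minimax rate, and $O(\log T)$. We show that the answer depends on the dimension $d$. It is $\Theta(\sqrt{\log T\log\log T})$ for $d=2$ and $\Theta(\log^{2/3}T)$ for $d=3$. For larger fixed $d$, we prove upper and lower bounds that both have the form $(\log T)^{1-2^{-d+O(\log d)}}$. No rule for choosing the jump times attains the minimax rate. Every deterministic project-or-jump algorithm with regret $T^{1-\Omega(1)}$ obeys the same lower bounds for $d=2,3$, and one whose exponent tends to $1$ exponentially fast in $d$. For convex losses, such an algorithm with constant regret has movement cost $\Omega(T)$, already in the plane.
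\end{abstract}

\section{Introduction}

A solution of a convex program $\min_{x\in S}f(x)$ has to be repaired whenever a new constraint excludes it. Two repairs are standard: project the old solution onto the new feasible set, or solve the program again. The first gives the smallest change and the second gives the smallest loss. This paper asks how well one can do by choosing between them at the right times.

We use the CONES model of Krishna, Balasundaram and Vaze \cite{KBV}. A convex loss $f$ on $\cX\subset\R^d$ and a starting point $x_0\in\cX$ are given. In round $t$, an algorithm $\cA$ sees a convex set $S_t\subseteq S_{t-1}$, where $S_0=\cX$, and plays $x_t\in S_t$. With $v_t=\min_{S_t}f$ and $F_t=\sum_{\tau\le t}f(x_\tau)$, its \textbf{regret} and \textbf{movement cost} on this input are
\[
F_T-Tv_T\qquad\text{and}\qquad M_\cA(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|.
\]

\begin{definition}
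A deterministic online algorithm is \textbf{project-or-jump} if each $x_t$ is either the Euclidean projection $\hat x_t=\Pi_{S_t}(x_{t-1})$ or a minimizer of $f$ over $S_t$. The choice may depend on $T$, $f$ and the whole history.
\end{definition}

The main algorithm of \cite{KBV}, \Fr{}, is of this kind. It plays $\hat x_t$ if
\begin{equation}\label{eq:test}
F_{t-1}+f(\hat x_t)\le t\,v_t,
\end{equation}
and otherwise \emph{jumps} to the nearest minimizer. The greedy and \textsc{Gap-Frugal} algorithms of \cite{KBV} are also project-or-jump. Our goal is to find how far the guarantee for \Fr{} can be improved, either by a better analysis or by a better test than \eqref{eq:test}.

\subsection{Related Work}

\textbf{CONES.} For smooth and strongly convex $f$, \cite{KBV} proved that \Fr{} has non-positive regret and movement cost $O(\log T)$, together with a general lower bound of $\Omega(\sqrt{\log T/\log\log T})$. Sarkar and Chakrabartty \cite{SC} then showed that the minimax movement cost in fixed dimension $d\ge2$ is $\Theta(\sqrt{\log T})$. Their algorithm keeps the test \eqref{eq:test}, but replaces the projection by a chasing algorithm run on sublevel sets of $f$. Neither paper decides whether \Fr{} itself attains the minimax rate. For convex $f$, \cite{KBV} asked whether \Fr{} retains logarithmic movement, and proved an $O(\log^2T)$ bound for \textsc{Gap-Frugal} on a restricted class of \emph{directional} inputs.

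\textbf{Nested convex body chasing (NCBC).} This is the case $f\equiv0$. Its Euclidean competitive ratio is $\Theta(\sqrt d)$ \cite{CLW}, improving on \cite{BKL}. Argue et al.\ \cite{ABC} deduced from a theorem of Manselli and Pucci \cite{MP} that successive projections are competitive in each fixed dimension. We use that result between jumps. Like \cite{MP}, our upper bound averages over supporting directions, but it concerns the sequence of jump destinations, which is not a projection curve.

\textbf{Lower bounds for particular methods.} A lower bound for projected gradient descent in constrained online convex optimization appears in \cite{BMV}. The instability of jumping to minimizers is familiar from the Nemirovski--Nesterov example for Kelley's cutting-plane method \cite[Section 3.3]{Nes}. Our adversary holds each set until the algorithm moves, as in \cite{KBV}, and turns terminal regret into prefix regret by freezing the input, as in \cite{SC}. Placing many separated points on a curved convex surface is a classical device \cite{Dud}. The new work in our constructions lies in the order and the scales at which these points are visited.

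\subsection{Our Contributions}
\begin{enumerate}
\item For \textbf{strongly convex} $f$, we improve the $O(\log T)$ bound for \Fr{} in every fixed dimension, without assuming smoothness (Theorem \ref{thm:ub}).
\item We prove a lower bound for \textbf{every project-or-jump algorithm} (Theorem \ref{thm:all}). It matches our upper bound for $d=2$, where the rate is $\sqrt{\log T\log\log T}$, and for $d=3$. A stronger bound for \Fr{} (Theorem \ref{thm:fr}) determines the gap between its exponent and $1$ up to a factor polynomial in $d$. The resulting exponents of $\log T$ are:
\begin{center}
\begin{tabular}{l|cccc}
 & $d=3$ & $d=4$ & $d=5$ & large $d$\\ \hline
Lower bound, any project-or-jump algorithm & $2/3$ & $3/4$ & $5/6$ & $1-\Theta(2^{-d/2})$\\
Lower bound, \Fr{} & $2/3$ & $7/9$ & $23/27$ & $1-O(d^42^{-d})$\\
Upper bound, \Fr{} & $2/3$ & $4/5$ & $8/9$ & $1-\Theta(2^{-d})$
\end{tabular}
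\end{center}
\item For \textbf{convex} $f$, we show that \Fr{} and \textsc{Gap-Frugal} have movement cost $\Omega(T)$ (Theorem \ref{thm:cvx}). This answers the question of \cite{KBV} in the negative.
\end{enumerate}

\section{Assumptions and Notations}
The sets $\cX$ and $S_t$ are nonempty, compact and convex, and $\cX$ has diameter at most $D$. The loss is convex and $G$-Lipschitz on $\cX$. An unmarked norm is Euclidean, and logarithms are natural. The dimension is fixed: constants in statements about $T$ or $L$ may depend on $d$, $D$, $G$ and the strong convexity parameter $\mu$. A \emph{quadratic input} has $f(x)=\|x\|^2$, the ball of radius $4$ about the origin as $\cX$, and polytopes $S_t$. The point $x_0$ is part of the input.

\section{Basic Tradeoff for Project-or-Jump Algorithms}
The following informal calculation guides the proofs. By strong convexity, moving the minimizer a distance $\delta$ raises the optimal value by order at least $\delta^2$. At time $t$, this gives the algorithm a regret budget of order $t\delta^2$. If the old minimizer is cut off to depth $h$, its projection can have excess loss of order $h$, and the budget lasts about $t\delta^2/h$ rounds. So each forced jump uses about $\delta^2/h$ of the available $\log T$. The adversary wants deep cuts, but each cut must spare all later minimizers. The next definition records this restriction.

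\begin{definition}
For $m\ge0$, an \textbf{$m$-chain} is a list of points $P_k=(\xi_k,z_k)\in\R^m\times\R$, slopes $s_k\in\R^m$ and margins $h_k>0$, for $1\le k\le N$, such that
\begin{equation}\label{eq:chain}
z_j-z_k-\ip{s_k}{\xi_j-\xi_k}\ge h_k\qquad\text{for all }k<j.
\end{equation}
Its \textbf{weight} is $\sum_{k<N}h_k$ and its \textbf{length} is $\sum_{k<N}\|P_{k+1}-P_k\|$.
\end{definition}
The slope and margin of the last point play no role.

\section{$f$ is Strongly Convex}

\subsection{Upper Bound on the Movement Cost of \Fr{}}

\begin{theorem}\label{thm:ub}
If $f$ is $\mu$-strongly convex, then on every input
\[
M_{\Fr}(T)=\begin{cases}
O\big(\sqrt{\log T\log\log T}\big), & d=2,\\[2pt]
O\big((\log T)^{1-1/(2^{d-2}+1)}\big), & d\ge3.
\end{cases}
\]
\end{theorem}

The proof is in Section \ref{sec:ub}. Its main step shows that a bounded $m$-chain of length $\ell\ge1$ has weight $O(\ell^{1-2^{-m}})$. Fixing one coordinate of the slopes removes a dimension, and at worst squares the ratio of weight to length. The monotonicity of $v_t$ removes one more dimension almost for free.

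\subsection{Lower Bound for Any Project-or-Jump Algorithm}

\begin{theorem}\label{thm:all}
Let $\cA$ be a project-or-jump algorithm with regret at most $R\ge0$ on every quadratic input in $\R^d$ with horizon $T$. If $\Lambda=\log\frac{T}{1+R}$ is sufficiently large, then on some such input
\[
M_\cA(T)=\begin{cases}
\Omega\big(\sqrt{\Lambda\log\Lambda}\big), & d=2,\\[2pt]
\Omega\big(\Lambda^{1-\alpha_d}\big), & d\ge3,
\end{cases}
\qquad\text{where}\quad
\alpha_d=\begin{cases}2^{-d/2}, & d\text{ even},\\[2pt] \frac13\,2^{-(d-3)/2}, & d\text{ odd}.\end{cases}
\]
\end{theorem}

The proof is in Sections \ref{sec:real} and \ref{sec:all}. In the plane, cuts of geometrically decreasing slope let one rise in $v_t$ pay for about $\log\Lambda$ jumps. In higher dimensions, the minimizers traverse layers of a paraboloid in a space-filling order. When $R\le T^{1-\Omega(1)}$ we have $\Lambda=\Theta(\log T)$. Thus \Fr{} is an optimal project-or-jump algorithm for $d=2,3$, and for no $d\ge2$ does the class attain the minimax rate.

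\subsection{Lower Bound on the Movement Cost of \Fr{}}

\begin{theorem}\label{thm:fr}
Let $d\ge3$ and $\beta_d=\min\big\{\frac13(\frac23)^{d-3},\ \frac1{30}d^42^{-d}\big\}$. For every sufficiently large $T$, there is a quadratic input in $\R^d$ with $M_{\Fr}(T)=\Omega\big((\log T)^{1-\beta_d}\big)$.
\end{theorem}

The proof is in Section \ref{sec:fr}. \Fr{} spends nearly all its budget before each jump. The adversary can therefore raise $v_t$ during occasional deep cuts, which drain the budget quickly, and collect movement from many shallow cuts in between.

\section{$f$ is Convex}

\begin{theorem}\label{thm:cvx}
Let $\cX=[-2,2]\times[0,1]$ and let $f$ be the second coordinate. If a project-or-jump algorithm has regret at most $R\ge0$ on every input with this $\cX$, this $f$ and horizon $T$, then on some such input its movement cost is at least $2\lfloor T/(4R+2)\rfloor$. In particular, \Fr{} and \textsc{Gap-Frugal} have movement cost $\Omega(T)$.
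\end{theorem}

The proof is in Section \ref{sec:cvx}. It follows that the $O(\log^2T)$ guarantee for \textsc{Gap-Frugal} does not extend from directional inputs to general ones.

\section{Conclusion}
The $O(\log T)$ guarantee for \Fr{} can be improved in each fixed dimension. However, no exponent below $1$ works in all dimensions, for \Fr{} or for any other schedule of jumps. Reaching the minimax rate requires a third kind of move, such as the sublevel-set steps of \cite{SC}. The exact exponents for $d\ge4$ remain open, both for \Fr{} and for the best project-or-jump algorithm.

\begin{thebibliography}{99}
\bibitem{ABC} C.~J. Argue, S. Bubeck, M.~B. Cohen, A. Gupta and Y.~T. Lee. A nearly-linear bound for chasing nested convex bodies. SODA, 2019. arXiv:1806.08865.
\bibitem{BMV} H. Balasundaram, K.~K. Mahendran and R. Vaze. Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). arXiv:2607.10808, 2026.
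\bibitem{BKL} S. Bubeck, B. Klartag, Y.~T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
\bibitem{CLW} Z. Chen, Y. Liang and X. Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.
\bibitem{Dud} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 1974.
\bibitem{Hil} D. Hilbert. \"Uber die stetige Abbildung einer Linie auf ein Fl\"achenst\"uck. Math. Ann. 38, 1891.
\bibitem{KBV} Karthick Krishna M., H. Balasundaram and R. Vaze. Convex optimization with nested evolving feasible sets. arXiv:2605.07386, 2026.
\bibitem{MP} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata 38, 1991.
\bibitem{Nes} Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\bibitem{SC} D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.
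\end{thebibliography}

\section{Proof of Theorem \ref{thm:ub}}\label{sec:ub}

\subsection{The Weight of a Chain}
For $0<Z\le\ell$, call a chain \emph{$(Z,\ell)$-bounded} if $\|s_k\|_\infty\le1$ and $|z_k|+\|\xi_k\|_1\le Z$ for all $k$, and the numbers $\ell_k=\|\xi_{k+1}-\xi_k\|_1$ sum to at most $\ell$.

We use the following \emph{slicing} operation. Fix a coordinate $c$ and a number $\sigma\in[-1,1]$. Suppose some indices $k$ have new slopes in $[-1,1]^m$, with $c$-th coordinate $\sigma$, that satisfy \eqref{eq:chain} with margin $h_k/2$. Keep these points and the last point, replace $z_k$ by $z_k-\sigma\xi_{k,c}$, and delete coordinate $c$. The result is a $(Z,\ell)$-bounded $(m-1)$-chain with margins $h_k/2$.

\begin{lemma}\label{lem:weight}
A $(Z,\ell)$-bounded $m$-chain has weight $H\le C_m\,\ell\,(Z/\ell)^{2^{-m}}$, where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
For $m=0$ we have $H\le z_N-z_1\le2Z$. Let $m\ge1$ and $N\ge2$. Summing \eqref{eq:chain} with $j=k+1$ gives $H\le2Z+\ell\le3\ell$, so $\omega=H/(4\ell)$ is less than $1$.

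Call $k<N$ \emph{good} if $\sum_{i=k}^j(h_i-2\omega\ell_i)\ge0$ for all $k\le j<N$. Take the first index that is not good, remove an interval $[k,j]$ on which this sum is negative, and repeat to its right. These disjoint intervals cover all indices that are not good. Hence the good indices have total margin at least $H-2\omega\ell=H/2$.

Write $A_i(s)=z_i-\ip{s}{\xi_i}$ and fix a good $k$. Since $s_N$ is arbitrary, we may take it to be a vertex of $[-1,1]^m$ with $\|s_N-s_k\|_\infty\ge1$. Follow the polygonal path $s_k,\dots,s_N$ to its first point $s$ with $\|s-s_k\|_\infty=\omega$. Say $s=(1-\lambda)s_j+\lambda s_{j+1}$. For $k\le i\le j$ we have $\|s-s_i\|_\infty\le2\omega$, and so
\begin{equation}\label{eq:near}
A_{i+1}(s)-A_i(s)\ge h_i-2\omega\ell_i.
\end{equation}
For $i>j$, \eqref{eq:chain} gives $A_i(s_j)-A_j(s_j)\ge h_j$ and
\[
A_i(s_{j+1})-A_j(s_{j+1})\ge A_{j+1}(s_{j+1})-A_j(s_{j+1})\ge h_j-\|s_{j+1}-s_j\|_\infty\ell_j.
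\]
Combining these with weights $1-\lambda$ and $\lambda$ yields
\begin{equation}\label{eq:far}
A_i(s)-A_j(s)\ge h_j-\|s-s_j\|_\infty\ell_j\ge h_j-2\omega\ell_j.
\end{equation}
Since $k$ is good, \eqref{eq:near} and \eqref{eq:far} imply $A_i(s)\ge A_k(s)$ for all $i>k$. Therefore every slope on the segment from $s_k$ to $(s_k+s)/2$ satisfies \eqref{eq:chain} with margin $h_k/2$. Some coordinate varies by $\omega/2$ along this segment.

Choose $c\in\{1,\dots,m\}$ and $\sigma\in[-1,1]$ independently and uniformly. Each good index can be kept in the slice with probability at least $\omega/(4m)$. So some slice has weight at least $\frac{\omega}{4m}\cdot\frac H4=\frac{H^2}{64m\ell}$. The lemma follows by induction, with $C_m=8\sqrt{mC_{m-1}}$.
\end{proof}

\begin{lemma}\label{lem:mono}
If in addition $z_1\le\dots\le z_N$, then $H=O(Z\log(2\ell/Z))$ for $m=1$, and $H=O\big(\ell(Z/\ell)^{2^{1-m}}\big)$ for $m\ge2$. The constants depend only on $m$.
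\end{lemma}

\begin{proof}
An index with $\|s_k\|_\infty\le Z/\ell$ has $h_k\le z_{k+1}-z_k+Z\ell_k/\ell$. These indices contribute at most $3Z$. Split the others into classes $\rho/2<\|s_k\|_\infty\le\rho$, where $\rho\in(Z/\ell,1]$ is a power of $2$. Let $H_\rho$ be the total margin of a class.

By monotonicity, the slope $0$ satisfies \eqref{eq:chain} with margin $0$. So every slope between $s_k/2$ and $s_k$ satisfies it with margin $h_k/2$. Along this segment, some coordinate covers a subinterval of $[-\rho,\rho]$ of length at least $\rho/4$. Averaging over $c$ and $\sigma\in[-\rho,\rho]$ gives a slice of weight at least $H_\rho/(16m)$, whose slopes can be taken in $[-\rho,\rho]^{m-1}$. Multiply its $\xi_k$ by $\rho$ and divide its slopes by $\rho$. It is then $(Z,\rho\ell)$-bounded, and Lemma \ref{lem:weight} gives
\[
H_\rho\le16m\,C_{m-1}\,Z\,(\rho\ell/Z)^{1-2^{1-m}}.
\]
Summing over $\rho$ proves both bounds.
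\end{proof}

\subsection{The Phases of \Fr{}}
We use the following result \cite[Theorem 1.3]{ABC}. There is a constant $\Gamma_d$ such that successive projections of a point $x$ onto nonempty compact convex sets $K_1\supseteq\dots\supseteq K_n$ in $\R^d$ travel at most $\Gamma_d\dist(x,K_n)$.

By \eqref{eq:test} and induction, $F_t\le tv_t$ for all $t$, and $x_1$ minimizes $f$ over $S_1$. Let $t_1=1$, and let $t_2<\dots<t_N$ be the later jump times. Put
\[
y_k=x_{t_k},\qquad V_k=f(y_k),\qquad \delta_k=\|y_{k+1}-y_k\|,\qquad e_k=\dist(y_k,S_{t_{k+1}}).
\]
Let $\Delta=\sum_{k<N}\delta_k$ and $E=\sum_{k<N}e_k$. Strong convexity at a constrained minimizer gives
\begin{equation}\label{eq:sc}
V_j-V_k\ge\tfrac\mu2\|y_j-y_k\|^2\qquad(k<j).
\end{equation}
Regard the jump to $y_{k+1}$ as a projection onto $\{y_{k+1}\}$. The movement from $t_k$ to $t_{k+1}$ is then at most $\Gamma_d\delta_k$. Thus $M_{\Fr}(T)\le D+\Gamma_d(\Delta+D)$, and it suffices to bound $\Delta$.

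\medskip\noindent\textbf{Step A: Movement requires deep cuts.}
We refine the phase inequality of \cite{KBV} by using $e_k$ in place of $\delta_k$. The projections $\hat x_\tau$, for $t_k<\tau\le t_{k+1}$, never increase the distance to $\Pi_{S_{t_{k+1}}}(y_k)$. So they stay within $2e_k$ of $y_k$. Since \eqref{eq:test} fails at time $t_{k+1}$,
\[
t_{k+1}V_{k+1}<t_kV_k+(t_{k+1}-t_k)(V_k+2Ge_k).
\]
Hence $e_k>0$, and by \eqref{eq:sc},
\[
\frac{\delta_k^2}{e_k}\le\frac{4G}\mu\Big(1-\frac{t_k}{t_{k+1}}\Big)\le\frac{4G}\mu\log\frac{t_{k+1}}{t_k}.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:DE}
\Delta^2\le\frac{4G}{\mu}\,E\log T.
\end{equation}

\noindent\textbf{Step B: The jump destinations form $d$ chains.}
Put $r_k=\sqrt{2(V_k-V_1)/\mu}$ and let $2\le k<N$, so that $r_k>0$. The function $x\mapsto\min_{y\in\cX}(f(y)+G\|x-y\|)$ is a finite convex extension of $f$. By optimality, it has a subgradient $\gamma_k$ at $y_k$ with $\ip{\gamma_k}{y-y_k}\ge0$ on $S_{t_k}$. We have $\ip{\gamma_k}{y_k-y_1}\ge V_k-V_1$ and $\|y_k-y_1\|\le r_k$, so $\|\gamma_k\|\ge\mu r_k/2$. Let $n_k=\gamma_k/\|\gamma_k\|$. For $j>k$, the subgradient inequality and \eqref{eq:sc} give
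\[
0\le\ip{n_k}{y_j-y_k}\le\min\Big\{\frac{r_j^2-r_k^2}{r_k},\ r_j\Big\}\le3(r_j-r_k).
\]
The last step uses the first term if $r_j\le2r_k$, and the second otherwise.

Let $u_k$ be the unit vector from $y_k$ towards its projection onto $S_{t_{k+1}}$. Then $\ip{u_k}{y_j-y_k}\ge e_k$ for $j>k$. Assign $k$ to a coordinate $c$ maximizing $|n_{k,c}|$, and put $u_k'=u_k-(u_{k,c}/n_{k,c})n_k$. Then $u'_{k,c}=0$, $\|u_k'\|_\infty\le2$, and
\[
e_k\le3\sqrt d\,(r_j-r_k)+\ip{u_k'}{y_j-y_k}\qquad(j>k).
\]
So the indices assigned to $c$, followed by $N$, form a $(d-1)$-chain. Its data are $z_k=3\sqrt d\,r_k$, $h_k=e_k$, $\xi_k=2(y_k-y_1)$ and $s_k=-u_k'/2$, with coordinate $c$ deleted. The heights $z_k$ are nondecreasing, and the chain is $(Z,Z+2\sqrt d\,\Delta)$-bounded with $Z=3\sqrt{2dGD/\mu}+2\sqrt d\,D$.

\medskip\noindent\textbf{Step C: Solving for $\Delta$.}
Apply Lemma \ref{lem:mono} to the $d$ chains, and use $e_1\le D$. For $d\ge3$ we get $E=O((1+\Delta)^{1-2^{2-d}})$. By \eqref{eq:DE}, $\Delta=O((\log T)^{1/(1+2^{2-d})})$, which is the claimed bound. For $d=2$ we get $\Delta^2=O(\log T\cdot\log(2+\Delta))$. This first gives $\Delta=O(\log T)$, and then $\Delta=O(\sqrt{\log T\log\log T})$. \qed

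\section{From Chains to CONES Inputs}\label{sec:real}

Theorems \ref{thm:all} and \ref{thm:fr} both rest on the following lemma.

\begin{lemma}\label{lem:real}
For $1\le k\le N$, let $p_k,u_k\in\R^{d-1}$ have norm at most $1$, and let $0<h_k\le1$. Let $0=V_1<\dots<V_N\le1$ and $a_k=V_{k+1}-V_k$. Suppose that for all $k<j$,
\begin{equation}\label{eq:real}
\|p_j-p_k\|^2\le V_j-V_k,\qquad \ip{u_k}{p_j-p_k}+V_j-V_k\ge h_k,\qquad a_k\le h_k/8.
\end{equation}
Let $h=\min_{k<N}h_k$. In each of the following cases, where sums are over $k<N$, some quadratic input gives $M_\cA(T)\ge\sum\|p_{k+1}-p_k\|$.
\begin{enumerate}
\item[(a)] $\cA$ is as in Theorem \ref{thm:all} and $T>(N+4R/h)\exp(16\sum a_k/h)$.
\item[(b)] $\cA$ is \Fr{} and $T\ge9(\sum1/h_k)\exp(16\sum a_k/h_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The sets.} Let $y_k=(p_k,\eta_k)$, where $\eta_k\ge3$ is defined by $\|y_k\|^2=10+4V_k$. For $k<j$,
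\[
|\eta_j-\eta_k|\le\tfrac16\big(4(V_j-V_k)+2\|p_j-p_k\|\big)\le\sqrt{V_j-V_k}.
\]
So $\|y_j-y_k\|^2\le2(V_j-V_k)$. Expanding squared norms gives
\begin{equation}\label{eq:yy}
\ip{y_k}{y_j-y_k}\ge V_j-V_k,\qquad \ip{y_{k+1}}{y_{k+1}-y_k}\le3a_k.
\end{equation}
For $k<N$ define
\[
w_k=y_k+(u_k,0),\qquad \hat y_k=y_k+\tfrac{h_k}{18}w_k,\qquad K_k=\conv\{\hat y_k,y_{k+1},\hat y_{k+1},\dots,\hat y_{N-1},y_N\}.
\]
The sets $K_k$ are nested. For all indices, $\|w_k\|^2\le18$, $\ip{w_k}{w_j}>0$ and $7\le\ip{w_k}{y_j}\le15$.

For $j>k$, \eqref{eq:real} and \eqref{eq:yy} give $\ip{w_k}{y_j-y_k}\ge h_k$. Hence $\ip{w_k}{y-\hat y_k}\ge0$ for $y=y_j$, and therefore also for $y=\hat y_j$. This shows that $\Pi_{K_k}(y_k)=\hat y_k$.

Next, \eqref{eq:yy} gives $\ip{y_{k+1}}{y-y_{k+1}}\ge0$ for $y=y_j$ and $y=\hat y_j$ with $j>k$. For $y=\hat y_k$, this inner product is at least $\frac7{18}h_k-3a_k\ge0$. So $y_{k+1}$ is the minimizer of $f$ over $K_k$. The excess loss $g_k=f(\hat y_k)-f(y_{k+1})$ satisfies
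\[
\tfrac14h_k\le\tfrac79h_k-4a_k\le g_k\le f(\hat y_k)-f(y_k)\le\tfrac{15}9+\tfrac1{18}<2.
\]
In particular, all the points have norm at most $4$.

\textbf{The input.} Let $x_0=y_1$ and $t_1=0$. Phase $k$ begins in round $t_k+1$ and presents $K_k$ until $\cA$ plays $y_{k+1}$, in round $t_{k+1}$. In every earlier round of the phase, $\cA$ must play $\hat y_k$. After phase $N-1$ the set stays fixed. It suffices to show that all phases end by time $T$.

\textbf{Case (a).} We have $F_t-tv_t\le R$ for every $t\le T$. Otherwise, repeating $S_t$ until time $T$ would give regret larger than $R$. If round $t$ lies in phase $k$, then at most $k$ jumps have occurred, so
\[
(t-k)\frac h4\le\sum_{\tau\le t}(f(x_\tau)-v_\tau)\le R+\sum_{\tau\le t}(v_t-v_\tau)=R+4\sum_{i\le k}a_it_i.
\]
Thus $t\le U_k:=N+4R/h+16\sum_{i\le k}a_it_i/h$. Since $t_k\le U_{k-1}$, we have $U_k\le(1+16a_k/h)U_{k-1}$. Hence $U_k<T$, and round $T$ lies in none of the phases.

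\textbf{Case (b).} Let $B_k=t_kf(y_k)-F_{t_k}$, so that $B_1=0$. In phase $k$, the test \eqref{eq:test} reads $(t-t_k)g_k\le B_k+4a_kt_k$. Its first failure leaves $0\le B_{k+1}<g_k<2$. Therefore
\[
t_{k+1}\le t_k+1+\frac{B_k+4a_kt_k}{g_k}\le\Big(1+\frac{16a_k}{h_k}\Big)t_k+\frac9{h_k}.
\]
Iterating gives $t_N\le T$.
\end{proof}

\begin{definition}
Positive numbers $a_k$ are \textbf{prices} for a chain if
\begin{equation}\label{eq:price}
\|P_j-P_k\|^2\le a_k+\dots+a_{j-1}\qquad\text{for all }k<j.
\end{equation}
A family of priced $m$-chains with at least two points, one chain for each $L\ge1$, is \textbf{admissible} if
\begin{enumerate}
\item[(i)] $\|P_k\|$, $\|s_k\|$, $a_k/h_k$ and $\sum a_k$ are $O(1)$, uniformly in $k$ and $L$;
\item[(ii)] $\sum a_k/h_k=O(L)$ and $\sum1/h_k\le(2L)^{O(1)}$.
\end{enumerate}
Here prices and margins range over $k<N$. The family is \textbf{flat} if also $\min h_k=\Omega(1/L)$.
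\end{definition}
By \eqref{eq:chain} and (i), the margins are $O(1)$. So (ii) implies $N\le(2L)^{O(1)}$.

\begin{lemma}\label{lem:family}
An admissible family of $(d-2)$-chains of length $\Omega(L^\theta)$ yields quadratic inputs in $\R^d$ with $M_{\Fr}(T)=\Omega(\log^\theta T)$. If it is flat, it also yields $M_\cA(T)=\Omega(\Lambda^\theta)$ for every $\cA$ as in Theorem \ref{thm:all}.
\end{lemma}

\begin{proof}
Use $p_k=\epsilon^2P_k$ and $u_k=\epsilon(-s_k,1)$, with margins $\epsilon^3h_k$ and increments $V_{k+1}-V_k=\epsilon^4a_k$. For a small constant $\epsilon>0$, the hypotheses of Lemma \ref{lem:real} hold. The threshold for $T$ in (b) is $e^{O(L)}$. For a flat family, the threshold in (a) is $(1+R)e^{O(L)}$. Take $L$ to be a small constant times $\log T$ or $\Lambda$, respectively.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{sec:all}

\subsection{$d=2$}
For large $L$, let
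\[
h=1/L,\qquad q=\lfloor\tfrac1{10}\log_2L\rfloor,\qquad a=h/q,\qquad \delta=\sqrt a/4.
\]
Then $q\ge16$ and $2^{4q}h\le L^{-3/5}\le\delta$. For an integer $0\le n\le1/a$, let $i(n)=n\bmod6q$ if $n$ is even, and $i(n)=(n+3q)\bmod6q$ if $n$ is odd. Keep those $n$ with $i(n)<4q$, in increasing order, and set
\[
p(n)=(-1)^n\big(2\delta-2^{i(n)}h\big),\qquad u(n)=(-1)^{n+1}2^{-i(n)},\qquad V(n)=na.
\]
We check \eqref{eq:real}. Its first condition holds because $\delta\le|p(n)|\le2\delta$ and $(4\delta)^2=a$. For the second, let $n<n'$, and write $i=i(n)$, $i'=i(n')$ and $J=u(n)(p(n')-p(n))$.
\begin{itemize}
\item If $n$ and $n'$ have different parity, then $J\ge2^{-i}\cdot2\delta\ge h$.
\item If they have the same parity and $i'>i$, then $J=h(2^{i'-i}-1)\ge h$.
\item If they have the same parity and $i'\le i$, then $J\ge-h$. Also $n'-n\ge6q+i'-i>2q$, so $V(n')-V(n)\ge2h$.
\end{itemize}
Modulo $6q$, the discarded even numbers lie in $[4q,6q)$ and the discarded odd numbers lie in $[q,3q)$. No two of them are consecutive. So each increment of $V$ is at most $2a\le h/8$, which is the third condition.

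Every $n$ with residue in $[0,q)$ is kept. Hence $\Omega(1/a)$ steps change the sign of $p$, and the total length is $\Omega(\delta/a)=\Omega(\sqrt{L\log L})$. The threshold in Lemma \ref{lem:real}(a) is $(1+R)e^{O(L)}$. Taking $L$ to be a small constant times $\Lambda$ proves the claim.

\subsection{$d\ge3$}

\begin{lemma}\label{lem:parabola}
There is a flat admissible family of $1$-chains with $\Theta(L^{4/3})$ points and length $\Omega(L^{2/3})$.
\end{lemma}

\begin{proof}
Choose $W=2^q$ with $q\ge1$ and $W^3=\Theta(L)$, and let $h=W^{-3}$. For $l\ge0$ define weights
\[
A_l=2^l+2\sum_{i<l}A_i,\qquad B_l=3^{l/2}+\sum_{i<l}B_i.
\]
By induction, $\sum_{i<l}A_i=3^l-2^l$ and $\sum_{i<l}B_i=(2^l-3^{l/2})/(2-\sqrt3)\le4\cdot2^l$.

List, in lexicographic order, all strings $(\sigma_q;\ \sigma_{q-1},\pi_{q-1};\ \dots;\ \sigma_0,\pi_0)$ with $0\le\sigma_q<\lceil W^3/3^q\rceil$, and with $\sigma_l\in\{0,1,2\}$ and $\pi_l\in\{0,1\}$ for $l<q$. There are $N=\Theta(W^4)$ strings. To each string associate $X=\sum_{l<q}\pi_lB_l$, $Y=\sum_{l\le q}\sigma_lA_l$, and
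\[
\xi=WhX,\qquad z=h(Y+2X^2),\qquad s=4X/W.
\]
These three numbers are $O(1)$, since $X\le4W$ and $Y=O(W^3)$.

The left side of \eqref{eq:chain} equals $h\big(Y_j-Y_k+2(X_j-X_k)^2\big)$. Let $l=l(k,j)$ be the subscript of the first digit in which strings $k<j$ differ. If this digit is $\sigma_l$, then $Y_j-Y_k\ge2^l$. If it is $\pi_l$, then $X_j-X_k\ge3^{l/2}$ and $Y_j-Y_k\ge-2(3^l-2^l)$. In both cases the left side is at least $2^lh$. Write $l_k=l(k,k+1)$. Since $l(k,j)=\max_{k\le i<j}l_i$, we may take $h_k=2^{l_k}h$.

We also have $|X_j-X_k|=O(2^l)$ and $|Y_j-Y_k|=O(3^l+(j-k)/W)$. Hence
\[
\|P_j-P_k\|=O\big(2^l/W^2+(j-k)/W^4\big).
\]
As $j-k=O(W^4)$, the prices $a_k=C4^{l_k}/W^4$ satisfy \eqref{eq:price} for a large constant $C$. They have $a_k/h_k\le C$. At most $N/6^l$ indices have $l_k=l$, so $\sum a_k=O(1)$. Together with $h_k\ge h$, this shows that the family is admissible and flat.

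Consecutive strings differ in $\pi_0$, so their values of $X$ differ by at least $1$. The length is therefore at least $(N-1)Wh=\Omega(W^2)$.
\end{proof}

\begin{lemma}\label{lem:hilbert}
Suppose there is a flat admissible family of $m$-chains with $\Theta(L^{2\theta})$ points, where $\frac12\le\theta<1$. Let $\theta'=(1+\theta)/2$. Then there is a flat admissible family of $(m+2)$-chains with $\Theta(L^{2\theta'})$ points and length $\Omega(L^{\theta'})$.
\end{lemma}

\begin{proof}
Let $h=\Theta(1/L)$ be a lower bound on the margins. Let $W\ge2$ be a power of $2$ with $W^2=\Theta(L^{1-\theta})$. The Hilbert curve \cite{Hil} lists the grid $\{0,\dots,W-1\}^2$ as $X_1,\dots,X_{W^2}$ with $\|X_i-X_{i'}\|^2=O(|i-i'|)$. Replace each $P_k$ by the block of points
\[
\big(\xi_k,\ WhX_i,\ z_k+h\|X_i\|^2\big)\quad\text{with slopes}\quad(s_k,\ 2X_i/W),\qquad i=1,\dots,W^2.
\]
For points $(k,i)$ and $(j,i')$, the left side of \eqref{eq:chain} is its old value, which is $0$ if $j=k$, plus $h\|X_{i'}-X_i\|^2$. So the last point of block $k$ may take margin $h_k$, and the others may take margin $h$.

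Give the last point the price $2a_k+CW^4h^2$ and the others the price $CW^2h^2$. Within a block, distances are $O(Wh\|X_{i'}-X_i\|)$, and block $k$ lies within $O(W^2h)$ of $(\xi_k,0,z_k)$. Hence \eqref{eq:price} holds for a large constant $C$. We have $W^4h^2=O(h)$ and $NW^4h^2=O(1)$, so the new family is admissible and flat. It has $NW^2=\Theta(L^{1+\theta})$ points, and its length is at least $N(W^2-1)Wh=\Omega(L^{\theta'})$.
\end{proof}

For odd $d$, start from Lemma \ref{lem:parabola}, where $\theta=2/3$. For even $d$, start from the $0$-chains with $N=\lceil L\rceil+1$, $z_k=k/N$ and $h_k=a_k=1/N$, where $\theta=1/2$. Apply Lemma \ref{lem:hilbert} until $m=d-2$. Each application halves $1-\theta$, so the final length is $\Omega(L^{1-\alpha_d})$. Lemma \ref{lem:family} completes the proof of Theorem \ref{thm:all}. \qed

\section{Proof of Theorem \ref{thm:fr}}\label{sec:fr}

Call point $k$ of an $(m+1)$-chain \emph{open} if \eqref{eq:chain} remains true for this $k$ when the last $m$ coordinates of $s_k$ are replaced by any vector in $[-1,1]^m$. An admissible family of $(m+1)$-chains has \emph{capacity} $\kappa\in(0,1)$ if its chain with index $L$ has $n$ open points and all margins at least $h$, where $nh=\Theta(L^\kappa)$. An open point has room for a small copy of an entire $m$-chain.

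\begin{lemma}\label{lem:sub}
Suppose there are an admissible family of $m$-chains of length $\Omega(L^\theta)$ and an admissible family of $(m+1)$-chains with capacity $\kappa$. Then there is an admissible family of $(m+1)$-chains of length $\Omega(L^{\theta'})$, where $1-\theta'=(1-\kappa)(1-\theta)$.
\end{lemma}

\begin{proof}
Take the $(m+1)$-chain with index $L$, and the $m$-chain $(P_i',s_i',h_i',a_i')$ with index $L^{1-\kappa}$. Multiplying all $z_i'$, $s_i'$ and $h_i'$ by a small constant, we may assume $\|s_i'\|_\infty\le1$. This changes the other bounds only by constant factors.

Fix a small constant $\epsilon>0$. Replace each open $P_k$ by the block of points $P_k+\epsilon h(0,P_i')$ with slopes $(s_{k,1},s_i')$. Every other $P_k$ forms a block by itself. Give the last point of block $k$ margin $h_k/2$ and price $4a_k$. Give the other points margins $\epsilon hh_i'$ and prices $\epsilon^2h^2a_i'$.

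Within a block, \eqref{eq:chain} and \eqref{eq:price} follow by scaling. Now take points in blocks $k<j$. Each has moved by $O(\epsilon h)$. By openness, the left side of \eqref{eq:chain} is at least $h_k-O(\epsilon h)\ge h_k/2$, which is at least every margin in block $k$. Also, $\|P_j-P_k\|=\Omega(h)$ by \eqref{eq:chain}. So the new distance is at most $2\|P_j-P_k\|$, and \eqref{eq:price} holds.

The same distance bound gives $a_k=\Omega(h^2)$, and hence $nh^2=O(1)$. So the total price is $O(1)$. The ratios $a_i'/h_i'$ are multiplied by $\epsilon h=O(1)$, and over all blocks they sum to $O(nhL^{1-\kappa})=O(L)$. The reciprocal margins have a polynomially bounded sum. Thus the family is admissible. Its length is $\Omega(nhL^{(1-\kappa)\theta})=\Omega(L^{\theta'})$.
\end{proof}

Append $m$ zero coordinates to the positions $\xi_k$ and the slopes in Lemma \ref{lem:parabola}. Every point is then open, which gives capacity $1/3$. The next lemma uses the $m$ spare coordinates for auxiliary points with large margins, and these points carry the large prices.

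\begin{lemma}\label{lem:aux}
Let $m\ge1$ and $q=\lfloor m/2\rfloor+1$. There is an admissible family of $(m+1)$-chains with capacity $q/(2q+4)$.
\end{lemma}

\begin{proof}
\textbf{Points.} Choose an integer $b\ge4$ with $b^{2q+4}=\Theta(L)$, and put
\[
W=b^q,\qquad \eta=(Wb)^{-2},\qquad r_l=b^l/W^2.
\]
Define a convex $C^1$ function $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''=\sum_{l=2}^{2q}r_l^{-1}\mathbf 1_{[0,3r_l]}$. Then $1\le\varphi'\le1+6q$. For $\chi\in[0,\infty)^m$, let $\Phi(\chi)=\sum_i\varphi(\chi_i)$.

The chain consists of groups $k=0,\dots,W^3/\eta-1$. Group $k$ has one point for each \emph{level} $l\in\{1,\dots,2q\}$ such that $b^l$ divides $W(k+1)$, in increasing order of $l$. Each point has a \emph{site} $\chi$. Points of level $1$ have $\chi=0$. For each $l\ge2$, the successive points of level $l$ cycle through the $b^m$ sites
\[
\{r_l(1+i/b):i=0,\dots,b-1\}^m\subset[r_l,2r_l)^m.
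\]
Let $\tau_k=(k\bmod W)/W$. The point of group $k$ with site $\chi$ is
\[
\eta\big(\tau_k,\ \chi,\ k/W^3+\tau_k^2+\Phi(\chi)\big),\qquad\text{with slope }\big(2\tau_k,\nabla\Phi(\chi)\big).
\]
All points and slopes are $O(1)$. Give each point of level $l$ the margin $\eta r_l/(2b^2)$ and the price $C\eta^2r_{l+1}^2$, for a large constant $C$, with one exception: points of level $1$ get the larger margin $h=\eta/(2W^2)$. All margins are then at least $h$.

\textbf{Margins.} Take a point with group $k$ and site $\chi$, and a later point with group $j\ge k$ and site $\chi'$. The left side of \eqref{eq:chain}, divided by $\eta$, is a sum of three nonnegative terms:
\begin{equation}\label{eq:three}
\frac{j-k}{W^3}+(\tau_j-\tau_k)^2+\big[\Phi(\chi')-\Phi(\chi)-\ip{\nabla\Phi(\chi)}{\chi'-\chi}\big].
\end{equation}
Suppose the first point has level $1$. If $j>k$, then $j-k\ge W$ or $\tau_j\ne\tau_k$, so \eqref{eq:three} is at least $W^{-2}$. If $j=k$, the later point has some level $l\ge2$, and the bracket is at least $r_l/2\ge W^{-2}$. Since $\nabla\Phi(0)=(1,\dots,1)$ and $\chi'\ge0$, the point is also open.

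Suppose the first point has level $l\ge2$. If $\chi'\ne\chi$, then $|\chi_i'-\chi_i|\ge r_l/b$ for some $i$. As $\varphi''\ge1/r_l$ within $r_l/b$ of $\chi_i$, the bracket is at least $r_l/(2b^2)$. If $\chi'=\chi$, then $j-k\ge b^m\cdot b^l/W$. The first term is then at least $r_lb^{m-2q}\ge r_l/b^2$. This verifies all the margins.

\textbf{Prices.} Let $P$ precede $Q$, with groups $k\le j$. Let $l$ be the highest level among the points from $P$ up to, but excluding, $Q$. Then $Q$ has level at most $l+1$, so both sites have norm $O(r_{l+1})$.

Suppose $l<2q$. Then $b^{l+1}$ divides none of the numbers $Wi$ with $k<i\le j$. Hence $j-k\le b^{l+1}/W$, and no such $i$ is a multiple of $W$. So $|\tau_j-\tau_k|=(j-k)/W\le r_{l+1}$ and $\|Q-P\|=O(\eta r_{l+1})$. The price of one point of level $l$ gives \eqref{eq:price}.

Suppose $l=2q$, and let $\nu\ge1$ be the number of points of this level in the range. Such a point occurs once in every $W$ groups, so $j-k\le2\nu W$. Therefore $\eta(j-k)/W^3\le\min\{1,2\nu\eta^2b^2\}$. The other contributions to $Q-P$ are $O(\eta)$. So $\|Q-P\|^2=O(\nu\eta^2b^2)$, which the $\nu$ prices cover because $r_{2q+1}=b$.

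\textbf{Totals.} There are at most $W^2/(\eta r_l)$ points of level $l$, and $r_l\le1$. Their total price is at most $C\eta W^2b^2r_l\le C$. Each has a ratio of price to margin of at most $2C\eta b^4r_l\le2C$, and these ratios sum to at most $2CW^2b^4=O(L)$. The number of levels is constant, and both $1/h$ and the number of points are polynomial in $L$. So the family is admissible. It has $n=W^3/\eta$ open points of level $1$, and $nh=W/2=\Theta(L^{q/(2q+4)})$.
\end{proof}

To prove Theorem \ref{thm:fr}, start from Lemma \ref{lem:parabola}, where $1-\theta=1/3$, and apply Lemma \ref{lem:sub} for $m=1,\dots,d-3$. Using capacity $1/3$ at each step gives $1-\theta=\frac13(\frac23)^{d-3}$. Using Lemma \ref{lem:aux} instead, $q\ge(m+1)/2$ implies $1-\kappa=\frac{q+4}{2(q+2)}\le\frac{m+9}{2(m+5)}$. Hence
\[
1-\theta\le\frac13\prod_{m=1}^{d-3}\frac{m+9}{2(m+5)}=\frac4{189}\binom{d+6}4\,2^{-d}\le\frac{d^4}{30}\,2^{-d}.
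\]
The last inequality holds at $d=3$, and $\binom{d+6}4/d^4$ decreases with $d$. Lemma \ref{lem:family} completes the proof. \qed

\section{Proof of Theorem \ref{thm:cvx}}\label{sec:cvx}

Let $N=\lfloor T/(4R+2)\rfloor$, which we may assume is positive. Put $h=1/N$ and $\epsilon=h/(4T)$. For $0\le k\le N$ define
\[
y_k=\big((-1)^k(2-kh),\ k\epsilon\big),\qquad w_k=\big((-1)^{k+1},\ 1\big),\qquad \hat y_k=y_k+\tfrac h2w_k.
\]
For $k<N$, let $K_k=\conv\{\hat y_k,y_{k+1},\dots,\hat y_{N-1},y_N\}$. These are nested subsets of $\cX$. For $j>k$ we have $\ip{w_k}{y_j-y_k}\ge h=\ip{w_k}{\hat y_k-y_k}$ and $\ip{w_k}{w_j}\ge0$. So $\Pi_{K_k}(y_k)=\hat y_k$. The unique minimizer over $K_k$ is $y_{k+1}$, and $f(\hat y_k)-f(y_{k+1})=h/2-\epsilon\ge h/4$.

Start at $x_0=y_0$, present each $K_k$ until the algorithm plays $y_{k+1}$, and keep the last set fixed. Suppose it makes fewer than $N$ such jumps by time $T$. Then more than $T-N\ge N(4R+1)$ rounds have loss at least $h/4$. All losses are nonnegative and $Tv_T\le TN\epsilon=1/4$, so the regret exceeds $R$. This is a contradiction. Hence all $N$ jumps occur, and the movement cost is at least $\sum_k\|y_{k+1}-y_k\|\ge2N$.

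\Fr{} satisfies the hypothesis with $R=0$. With $C_t=\sum_{\tau\le t}\tau^{-2}$, \textsc{Gap-Frugal} plays $\hat x_t$ if $F_{t-1}+f(\hat x_t)\le tv_t+C_t$ or $f(\hat x_t)\le v_t+t^{-2}$, and jumps otherwise. In each of the three cases, induction gives $F_t\le tv_t+C_t$. So it satisfies the hypothesis with $R=2$. \qed

\end{document}
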